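\documentclass[10pt,a4paper,oneside]{article}
\usepackage[top=2.2cm,bottom=2.6cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage{microtype,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{introsat}{Theorem~\ref{thm:sat}}
\newtheorem*{intromatch}{Theorem~\ref{thm:match}}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\whp}{w.\,h.\,p.}
\newcommand{\topic}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Satisfiability Bounds\\ for Power Law Random SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In power law random $k$-SAT, the variables of each clause are sampled with
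probabilities that follow a power law with exponent $\beta$. Friedrich,
Krohmer, Rothenberger, Sauerwald, and Sutton showed that, for fixed $k\ge2$
and a small enough constant clause-variable ratio, such formulas are
\emph{unsatisfiable} with high probability if $\beta<(2k-1)/(k-1)$ and
\emph{satisfiable} with high probability if $\beta>(2k-1)/(k-1)$.

The second statement is the difficult one. Its proof reduces the formula to
a 2-SAT instance, analyzes the distribution of the shortened clauses, and
counts bi-cycles.

We prove it with Hall's theorem, one union bound, and a short inequality.
The argument applies to an arbitrary variable distribution $\vec p$: if the
number of clauses satisfies $m\|\vec p\|_{k/(k-1)}^k\le 1/(15k^2)$, then with
probability $1-\Oh_k(m\|\vec p\|_\infty^k)$ every clause can be given a
variable of its own. For completeness, we add brief proofs of the known
unsatisfiability bounds for small exponents and for large ratios.
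\end{abstract}

\section{Introduction}

Random formulas are the standard setting for the average-case study of
propositional satisfiability (SAT). A basic question about any model of
random formulas is how many clauses it can tolerate before its instances
become unsatisfiable.

\topic{Power law random SAT:}
The classical model treats all variables alike, whereas in many industrial
instances a few variables occur far more often than the rest. This led
Ans\'otegui, Bonet, and Levy~\cite{ABL09} to sample variables according to a
power law. Friedrich, Krohmer, Rothenberger, Sauerwald, and
Sutton~\cite{FKRSS} analyzed this model with $n$ variables, $m=\Theta(n)$
clauses of length $k\ge2$, and exponent $\beta$. They proved that the
formula is unsatisfiable with high probability\footnote{As in~\cite{FKRSS},
\emph{with high probability} (\whp) means with probability
$1-\Oh(n^{-\delta})$ for some constant $\delta>0$.} if
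$\beta<\frac{2k-1}{k-1}$ or if $m/n$ is large. Their main theorem is the
converse: for $\beta>\frac{2k-1}{k-1}$ and a small enough constant $m/n$,
the formula is satisfiable \whp

\topic{The existing proof:}
The argument in~\cite{FKRSS} keeps only the two lightest variables of each
clause. It bounds the distribution of the resulting 2-clauses and then
counts the bi-cycles of Chv\'atal and Reed~\cite{CR92}. The count needs an
inductive estimate of nested sums by integrals, and a case distinction for
the two ends of a bi-cycle. In their work on non-uniform 2-SAT, Friedrich
and Rothenberger~\cite[Lemma~3.1]{FR19} count bi-cycles more economically,
using $\sum_{|S|=s}\prod_{i\in S}q_i\le(\sum_iq_i)^s/s!$. This inequality,
which we use as well, can replace the induction in~\cite{FKRSS}. The
simplest proof we know from earlier work is this combination, and it still
needs the reduction, the distribution of the shortened clauses, and the
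bi-cycles. Omelchenko and Bulatov~\cite{OB21} give conditions for
satisfiability in a different model, where the degrees are prescribed.

\topic{Matched formulas:}
A formula is \emph{matched} if one can choose a variable from each clause so
that no variable is chosen twice. It is then satisfiable, since each chosen
variable can be set to satisfy its clause. This link between SAT and Hall's
theorem is classical~\cite{Tovey84,AL86}, and Franco and Van
Gelder~\cite{FVG03} studied it for uniform random formulas.

Closest to our proof is an argument of Bl\"asius, Friedrich, G\"obel, Levy,
and Rothenberger~\cite[Lemma~5.1]{BFGLR}. On the way to resolution lower
bounds for power law formulas with $k\ge3$, they consider a smallest set of
clauses with too few variables. They observe that each of its variables
occurs twice, and take a union bound over the positions of these pairs. We
use the same union bound. They apply it to clause sets up to a size limit,
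whereas satisfiability requires all sizes up to $m$. Our contribution is an
inequality (Lemma~\ref{lem:key}) that evaluates the bound for all sizes and
all distributions at once.

\topic{Our results:}
We give a short proof of the main theorem of~\cite{FKRSS}, for all $k\ge2$
and for their general class of power laws.

\begin{introsat}
Let $k\ge2$, and let $\Phi$ be a random $k$-SAT formula whose weights follow
a power law (Definition~\ref{def:power}) with exponent
$\beta>\frac{2k-1}{k-1}$. There is a constant $r_0>0$ such that for
$m\le r_0n$, the formula is satisfiable with probability
$1-\Oh\big(n^{1-k\frac{\beta-2}{\beta-1}}\big)$, and hence \whp
\end{introsat}

It follows by estimating a single sum from a statement that does not mention
power laws. Here $p_n$ is the largest variable probability.

\begin{intromatch}
Let $k\ge2$, and let $\Phi$ be a random $k$-SAT formula with $m$ clauses and
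an arbitrary variable distribution $\vec p$ (Definition~\ref{def:model}). If
$m\|\vec p\|_{k/(k-1)}^k\le\frac1{15k^2}$, then $\Phi$ is matched with
probability $1-\Oh(mp_n^k)$. The hidden constant depends only on $k$.
\end{intromatch}

This also explains the critical exponent: $\beta>\frac{2k-1}{k-1}$ says
exactly that the weights have a bounded moment of order $\frac k{k-1}$.

Both theorems are proved in Section~\ref{sec:sat}, which relies only on
Section~\ref{sec:model} and on Hall's theorem. Sections~\ref{sec:small}
and~\ref{sec:large} reprove the unsatisfiability bounds of~\cite{FKRSS}, so
that the whole threshold picture is covered. Those two sections shorten the
original arguments but contain no new idea.

\section{The Model and Basic Estimates}
\label{sec:model}

The clause length $k\ge2$ is fixed throughout. Let $\vec p=(p_1,\dots,p_n)$
be a probability distribution on the variables $x_1,\dots,x_n$ with at least
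$k$ nonzero entries, ordered so that $p_1\le\dots\le p_n$. We identify
variables with their indices, and write $p(S):=\sum_{i\in S}p_i$ and
$\|\vec p\|_\rho:=(\sum_ip_i^\rho)^{1/\rho}$.

\begin{definition}[Random $k$-SAT]
\label{def:model}
The formula $\Phi$ consists of $m\ge1$ independent clauses. For each clause,
a $k$-tuple of variables is drawn with independent entries from $\vec p$,
and is redrawn until its entries are distinct. Each entry then receives an
independent uniform sign.
\end{definition}

By a union bound over pairs of entries, a tuple is rejected with probability
at most
\begin{equation}
\label{eq:reject}
\tfrac12k^2\|\vec p\|_2^2\le\tfrac12k^2p_n .
\end{equation}

\topic{Power laws.}
We work with the general definition of~\cite{FKRSS}.

\begin{definition}[Power Law]
\label{def:power}
Let $\beta>1$ be constant and put $a:=\frac1{\beta-1}$. For weights
$0<w_1\le\dots\le w_n$, let $F(w)$ be the fraction of indices $j$ with
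$w_j\ge w$. The weights follow a power law with exponent $\beta$ if
$w_1=\Theta(1)$, $w_n=\Theta(n^a)$, and there are constants
$\alpha_1,\alpha_2>0$ with
\[
\alpha_1w^{1-\beta}\le F(w)\le\alpha_2w^{1-\beta}
\qquad\text{for all }w\in[w_1,w_n].
\]
The variable probabilities are $p_i:=w_i/\sum_jw_j$.
\end{definition}

In this notation, $\beta>\frac{2k-1}{k-1}$ is equivalent to $a<1-\frac1k$.
At least $i$ weights are as large as $w_{n-i+1}$, so
$i/n\le\alpha_2w_{n-i+1}^{1-\beta}$, that is,
\begin{equation}
\label{eq:weights}
w_{n-i+1}\le(\alpha_2n/i)^a\qquad(1\le i\le n).
\end{equation}
We combine this with the elementary bound
\begin{equation}
\label{eq:sum}
\sum_{i=1}^ni^{-\theta}\le\frac{n^{1-\theta}}{1-\theta}\qquad(0\le\theta<1).
\end{equation}

\section{Heavy Tails Force Unsatisfiability}
\label{sec:small}

For small exponents, the $k$ heaviest variables alone produce a
contradiction.

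\begin{theorem}[\cite{FKRSS}]
\label{thm:unsat}
For every $\vec p$, the formula $\Phi$ is satisfiable with probability at
most $2^k\exp(-m(p_{n-k+1}/2)^k)$. In particular, it is \whp\ unsatisfiable
if $m=\Omega(n)$ and $p_{n-k+1}=\Omega\big((\frac{\log n}n)^{1/k}\big)$.
\end{theorem}

\begin{proof}
There are $2^k$ possible clauses on the $k$ heaviest variables, and a
satisfiable formula misses one of them. A random clause equals any given one
with probability at least $(p_{n-k+1}/2)^k$. Now take a union bound.
\end{proof}

\begin{corollary}[\cite{FKRSS}]
\label{cor:unsat}
If the weights follow a power law with $1<\beta<\frac{2k-1}{k-1}$ and
$m=\Omega(n)$, then $\Phi$ is \whp\ unsatisfiable.
\end{corollary}

\begin{proof}
For large $n$, the value $w:=\min\{w_n,(\alpha_1n/k)^a\}$ lies in
$[w_1,w_n]$ and satisfies $nF(w)\ge k$. Hence
$w_{n-k+1}\ge w=\Omega(n^a)$. Fix $b$ with $1-\frac1k<b<\min\{a,1\}$. By
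\eqref{eq:weights} and~\eqref{eq:sum}, we have
$\sum_jw_j=\Oh(n^a\sum_ii^{-b})=\Oh(n^{a+1-b})$. Thus
$p_{n-k+1}=\Omega(n^{b-1})$ with $b-1>-\frac1k$, and
Theorem~\ref{thm:unsat} applies.
\end{proof}

\section{High Densities Force Unsatisfiability}
\label{sec:large}

The expected number of satisfying assignments is $2^n(1-2^{-k})^m$, so
$\Phi$ is \whp\ unsatisfiable once $m/n$ is a large enough constant. A
better constant, which depends on $\vec p$, is obtained in~\cite{FKRSS} from
the single-flip method of Kirousis, Kranakis, Krizanc, and
Stamatiou~\cite{KKKS98}. We follow that argument, with a standard coupling
in place of the correlation inequality it cites.

\begin{theorem}[\cite{FKRSS}]
\label{thm:flip}
Assume $k^2\|\vec p\|_2^2<2$, and let
\[
\pi_i:=\min\Big\{1,\frac{kp_i}{(2^k-1)(1-\frac12k^2\|\vec p\|_2^2)}\Big\},
\qquad
B:=(1-2^{-k})^{m/n}\prod_{i=1}^n\big[2-(1-\pi_i)^m\big]^{1/n}.
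\]
Then $\Phi$ is satisfiable with probability at most $B^n$. In particular, it
is \whp\ unsatisfiable if $B$ is at most a constant smaller than $1$.
\end{theorem}

The assumption on $\|\vec p\|_2$, the truncation at $1$, and the constant
gap between $B$ and $1$ are left implicit in~\cite{FKRSS}, whose proof gives
the same bound $B^n$.

\begin{proof}
Given an assignment $A$ with $A_i=0$, say that a clause \emph{blocks} $i$ if
$\bar x_i$ is its only true literal. In a satisfying assignment with the
largest number of ones, every zero is blocked by some clause.

Fix $A$ and condition on the event that it satisfies $\Phi$, which has
probability $(1-2^{-k})^m$. The clauses stay independent, their variables
keep their distribution, and their signs are uniform on $2^k-1$ patterns. By
\eqref{eq:reject}, a clause blocks $i$ with probability at most $\pi_i$. So
the event $E_i$ that some clause blocks $i$ has probability at most
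$1-(1-\pi_i)^m$.

Let $E$ be an intersection of events $E_j$ with $j\ne i$. Conditioning on
$\neg E_i$ can be realized by redrawing every clause that blocks $i$ until
it no longer does. A clause blocks at most one index, so this cannot destroy
$E$. Hence $\Pr[E\mid\neg E_i]\ge\Pr[E]$, or equivalently
$\Pr[E\cap E_i]\le\Pr[E]\Pr[E_i]$. By induction, all zeros of $A$ are
blocked with probability at most $\prod_{i:A_i=0}[1-(1-\pi_i)^m]$. Summing
over $A$ and multiplying by $(1-2^{-k})^m$ gives $B^n$.
\end{proof}

\begin{corollary}[\cite{FKRSS}]
Let $w_{n-i+1}=(n/i)^a$ with $\beta>2$, let $m/n\to r$, and fix an integer
$N\ge1$. Then $\Phi$ is \whp\ unsatisfiable if
\[
(1-2^{-k})^r\,2^{1/N}\prod_{l=1}^{N-1}
\Big[2-\exp\Big(-\frac{rk(1-a)}{2^k-1}\Big(\frac Nl\Big)^a\Big)\Big]^{1/N}<1.
\]
\end{corollary}

\begin{proof}
Here $\sum_jw_j=(1+o(1))\frac n{1-a}$ and $\|\vec p\|_2^2\le p_n=o(1)$. For
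$1\le l<N$ and $ln/N<i\le(l+1)n/N$, this gives
$\pi_{n-i+1}\le(1+o(1))\frac{k(1-a)}{(2^k-1)n}(N/l)^a$. For $i\le n/N$,
bound $2-(1-\pi_{n-i+1})^m$ by $2$. Each range has $n/N+\Oh(1)$ indices, so
$\limsup B$ is at most the displayed expression.
\end{proof}

\section{A Sufficient Condition for Satisfiability}
\label{sec:sat}

We now turn to the main result and the general statement behind it.

\begin{theorem}
\label{thm:sat}
Let $k\ge2$, and let $\Phi$ be a random $k$-SAT formula whose weights follow
a power law (Definition~\ref{def:power}) with exponent
$\beta>\frac{2k-1}{k-1}$. There is a constant $r_0>0$ such that for
$m\le r_0n$, the formula is satisfiable with probability
$1-\Oh\big(n^{1-k\frac{\beta-2}{\beta-1}}\big)$, and hence \whp
\end{theorem}

\begin{theorem}
\label{thm:match}
Let $k\ge2$, and let $\Phi$ be a random $k$-SAT formula with $m$ clauses and
an arbitrary variable distribution $\vec p$ (Definition~\ref{def:model}). If
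$m\|\vec p\|_{k/(k-1)}^k\le\frac1{15k^2}$, then $\Phi$ is matched with
probability $1-\Oh(mp_n^k)$. The hidden constant depends only on $k$.
\end{theorem}

We use Hall's theorem~\cite{Hall35} in the following form: \emph{a formula
is matched if, for every $t$, any $t$ of its clauses together contain at
least $t$ variables.} Repeated clauses are counted separately. The union
bound over violations of this condition leads to the sum in the next lemma.
From now on, let $\rho:=\frac k{k-1}$.

\begin{lemma}
\label{lem:key}
For every nonzero vector $\vec p$ with nonnegative entries and every
$s\ge1$,
\[
\sum_{|S|=s}\ \prod_{i\in S}\big(p_i^2\,p(S)^{k-2}\big)
\le\frac{\|\vec p\|_\rho^{ks}}{s!}.
\]
\end{lemma}

\begin{proof}
Both sides are homogeneous of degree $ks$, so we may assume that the numbers
$q_i:=p_i^\rho$ sum to $1$. H\"older's inequality gives $p(S)\le s^{1/k}$,
and therefore
\[
p_i^2\,p(S)^{k-2}\le q_i\,(sq_i)^{1-2/k}.
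\]
The $s$ numbers $sq_i$ with $i\in S$ have mean at most $1$, so their product
is at most $1$. Hence the sum is at most
$\sum_{|S|=s}\prod_{i\in S}q_i\le(\sum_iq_i)^s/s!=1/s!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
We may assume $p_n\le k^{-2}$, as otherwise $mp_n^k>k^{-2k}$ and the claim
is trivial. By~\eqref{eq:reject}, a tuple is then accepted with probability
at least $\frac12$. So an event about the variables of $t$ fixed clauses is
at most $2^t$ times as likely as it would be for $kt$ independent draws
from~$\vec p$.

Suppose that $\Phi$ is not matched. By Hall's theorem, there is a minimal
set $T$ of clauses whose set $S$ of variables satisfies $|S|<|T|$. Write
$|T|=s+1$, where $s\ge1$. By minimality, any $s$ clauses of $T$ contain at
least $s$ variables, and thus all of $S$. It follows that $|S|=s$ and that
every variable of $S$ occurs at least twice in $T$.

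For a given $s$, there are at most $m^{s+1}/(s+1)!$ choices for the indices
of the clauses in $T$. These clauses have $k(s+1)$ positions. Given $S$,
there are at most $(\frac12k^2(s+1)^2)^s$ ways to reserve disjoint pairs of
positions, one pair for each $i\in S$. The probability that each pair holds
its variable and that the other $k+(k-2)s$ positions hold variables of $S$
is at most
\[
2^{s+1}\,p(S)^k\prod_{i\in S}\big(p_i^2\,p(S)^{k-2}\big).
\]
We use $p(S)^k\le(sp_n)^k$ for the factor in front of the product, and sum
over $S$ with Lemma~\ref{lem:key}. This gives
\begin{align*}
\Pr[\Phi\text{ is not matched}]
&\le\sum_{s\ge1}\frac{(2m)^{s+1}}{(s+1)!}
\Big(\frac{k^2(s+1)^2}2\Big)^s(sp_n)^k\,\frac{\|\vec p\|_\rho^{ks}}{s!}\\
&\le2mp_n^k\sum_{s\ge1}s^k\big(e^2k^2m\|\vec p\|_\rho^k\big)^s,
\end{align*}
because $(s+1)^s/s!=\prod_{j=1}^s(1+\frac1j)^j\le e^s$. Since
$e^2/15<\frac12$, the last series is at most $\sum_{s\ge1}s^k2^{-s}$, a
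constant that depends only on $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
We have $\sum_jw_j\ge nw_1=\Omega(n)$, so \eqref{eq:weights} gives
$p_{n-i+1}\le Cn^{a-1}i^{-a}$ for a constant $C$. The assumption on $\beta$
says that $\theta:=a\rho<1$. By~\eqref{eq:sum} and $(k-1)\theta=ka$,
\begin{equation}
\label{eq:norm}
\|\vec p\|_\rho^k
\le C^kn^{k(a-1)}\Big(\sum_{i=1}^ni^{-\theta}\Big)^{k-1}
\le\frac{C^k}{(1-\theta)^{k-1}}\cdot\frac1n .
\end{equation}
Thus Theorem~\ref{thm:match} applies for $m\le r_0n$ with
$r_0:=(1-\theta)^{k-1}/(15k^2C^k)$. The formula is matched, and hence
satisfiable, except with probability $\Oh(mp_n^k)=\Oh(n^{1-k(1-a)})$.
Finally, $1-a=\frac{\beta-2}{\beta-1}>\frac1k$.
\end{proof}

\section{Discussion}

We close with three remarks on the proof and its reach.

First, it is essential that Lemma~\ref{lem:key} treats $\prod_{i\in S}p_i^2$
and $p(S)$ together. Suppose that we replace $p(S)$ by its maximum over all
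sets of size $s$, and bound the remaining sum by $\|\vec p\|_2^{2s}/s!$. For
$s=\Theta(n)$, the union bound then has terms $(\Theta(m\|\vec p\|_2^2))^s$.
For $2<\beta\le3$ and $m=\Theta(n)$, the quantity $m\|\vec p\|_2^2$ is
unbounded. The separate estimates therefore miss the range
$\frac{2k-1}{k-1}<\beta\le3$, which is nonempty for all $k\ge3$.

Second, the by-products of the original proof are preserved. A satisfying
assignment can be found \whp\ in polynomial time, now by bipartite matching
and without knowing the weights. The failure probability in
Theorem~\ref{thm:sat} slightly improves the bound
$\Oh(n^{1-k(1-a)}\log^3n+1/n)$ obtained in~\cite{FKRSS}. Moreover, the signs
play no role in Section~\ref{sec:sat}, so they may be chosen by an adversary
who sees the variables of all clauses.

Third, Theorem~\ref{thm:match} is also informative for
$2<\beta<\frac{2k-1}{k-1}$. In this range $\theta>1$, so the first inequality
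in~\eqref{eq:norm} gives $p_n^k\le\|\vec p\|_\rho^k=\Oh(n^{-k(1-a)})$. Hence
$\Phi$ is satisfiable with probability $1-o(1)$ for $m=o(n^{k(1-a)})$. On the
other hand, $\sum_jw_j=\Oh(n)$ and $w_{n-k+1}=\Omega(n^a)$, so
Theorem~\ref{thm:unsat} makes $\Phi$ unsatisfiable with probability $1-o(1)$
for $m=\omega(n^{k(1-a)})$. For weights proportional to $i^{-a}$, this upper
bound appears in the work of Ans\'otegui, Bonet, and Levy~\cite{ABL17}.

Like~\cite{FKRSS}, we do not determine the critical ratio $m/n$ for
$\beta>\frac{2k-1}{k-1}$. Matchings cannot do so in general, since a matched
formula has at most $n$ clauses.

\end{document}
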